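# On the Rademacher Average of Deep Neural Networks: An Elementary View

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Chen, Wang, Liu and Liu bound the Rademacher Average (RA) of depth-$L$ networks by $cM\sqrt{\ln d/m}\,(pL_\phi A)^L$. Their argument loses an additional factor $2^{L-1}$, and later, more elaborate arguments still lose up to $\sqrt L$. We give a short proof from first principles. It treats the absolute value in RA as one more input of the pooling unit, so that one comparison removes activation, pooling and absolute value together. Under normalizations without which the statement is false, we obtain $c=7$ for every pooling bound $p\ge2$. For $p=1$, the same proof recovers what the original argument yields. Two supplementary arguments sharpen that case: the constant is absolute for the rectifier, and grows at most like $\sqrt{\ln L}$ for other activations.

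## 1 Introduction

How the capacity of a deep neural network (DNN) grows with its depth is a basic question of learning theory. Sun et al. (2016) study it for fully connected and convolutional networks with $m$ samples in $[-M,M]^d$, weights of $\ell_1$ norm at most $A$ per unit, and pooling regions of size at most $p$. For an increasing, non-negative, $L_\phi$-Lipschitz activation $\phi$, their main capacity result (Theorem 2 there) reads

$$R_m(\mathcal F_A^L)\le cM\sqrt{\frac{\ln d}{m}}\,(pL_\phi A)^L. \tag{1}$$

Earlier proofs of such bounds follow two routes. The first peels off layers with the contraction inequality of Ledoux and Talagrand (1991), as in Bartlett and Mendelson (2002) and Neyshabur et al. (2015). The absolute value in RA then costs a factor 2 per layer. Sun et al. take this route, and their calculation ends with $A(2pL_\phi A)^{L-1}$ in place of the last factor of (1). Their pooling step also needs repair. It replaces a maximum by a sum inside a signed sum, where pointwise inequalities are not preserved.

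The second route peels inside an exponential moment (Golowich et al. 2018; Barron and Klusowski 2019). It needs the harder, convex-function form of the contraction inequality, and it replaces $\sqrt{\ln d}$ by $\sqrt{L+\ln d}$. Gonon et al. (2023) extend it to max-pooling through a further contraction lemma. Closest to our recursion is Sellke (2023). For Frobenius-bounded rectifier networks, he combines this route with concentration at intermediate layers to obtain additive costs that can be summed.

In this paper, we obtain an additive cost directly. Write $|z|=\max_{\tau=\pm1}\tau z$. A pooled unit multiplied by $\tau$ is Lipschitz in the maximum norm, jointly in its inputs and in a suitably scaled $\tau$. One elementary comparison therefore removes the whole layer. The main proof needs no convex-function contraction, no concentration of suprema, and no separate treatment of pooling.

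Section 2 fixes notation. Section 3 contains the complete main proof and compares its conclusion with (1). Section 4 sharpens the case $p=1$, and Section 5 states what remains open.

## 2 Preliminaries

Let $M,A,L_\phi>0$. Fix $x_1,\dots,x_m\in[-M,M]^d$ and identify each function with its vector of values in $\mathbb R^m$. We write $\|\cdot\|$ for the maximum norm and $t_+=\max(t,0)$. Scalar functions act on vectors coordinatewise.

Let $H_0$ consist of the $d$ input coordinates. For $l\ge1$, the pre-activations and outputs of layer $l$ are

$$G_l=\Big\{\sum_j w_jh_j:\ h_j\in H_{l-1},\ \sum_j|w_j|\le A\Big\},$$

$$H_l=\Big\{\varphi\big(\phi(g_1),\dots,\phi(g_{p_l})\big):\ g_1,\dots,g_{p_l}\in G_l\Big\}.$$

Here $\varphi$ is the maximum or the average, and a fully connected layer has $p_l=1$. The depth-$L$ class is $\mathcal F_A^L=G_L$. We allow all finite widths and impose no weight sharing, which can only enlarge the class.

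**Definition 1.** With $\sigma$ uniform on $\{\pm1\}^m$ and independent of the sample,

$$R_m(\mathcal F)=\frac2m\,\mathbf E_{x,\sigma}\sup_{f\in\mathcal F}|\langle\sigma,f\rangle|.$$

All our estimates hold for each fixed sample, so expectations below are over signs only.

## 3 The Role of Depth in the Rademacher Average

### 3.1 A Comparison Inequality

We start from the familiar one-coordinate argument of Meir and Zhang (2003), in the vector form due to Maurer (2016). Maurer uses the Euclidean norm and gets the constant $\sqrt2$. With the maximum norm, the constant is 1.

**Lemma 1.** *Let $a,u_1,\dots,u_m:T\to\mathbb R$ and $v_1,\dots,v_m:T\to\mathbb R^k$ be bounded, with $|u_i(s)-u_i(t)|\le\|v_i(s)-v_i(t)\|$ for all $i,s,t$. If $\varepsilon_1,\dots,\varepsilon_m$ are independent and uniform on $\{\pm1\}^k$, then*

$$\mathbf E\sup_t\Big[a(t)+\sum_i\sigma_iu_i(t)\Big]\le\mathbf E\sup_t\Big[a(t)+\sum_i\langle\varepsilon_i,v_i(t)\rangle\Big].$$

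*Proof.* Replace the summands one at a time, conditioning on the others and absorbing them into $a$. This reduces the claim to $m=1$. Since $z_j=\mathbf E[\varepsilon_j\langle\varepsilon,z\rangle]$ for $z\in\mathbb R^k$, we have $\|z\|\le\mathbf E|\langle\varepsilon,z\rangle|$. Hence

$$\begin{aligned}
2\,\mathbf E\sup_t[a(t)+\sigma u(t)]&=\sup_{s,t}\,[a(s)+a(t)+u(s)-u(t)]\\
&\le\mathbf E\sup_{s,t}\big[a(s)+a(t)+|\langle\varepsilon,v(s)-v(t)\rangle|\big]\\
&=2\,\mathbf E\sup_t[a(t)+\langle\varepsilon,v(t)\rangle].
\end{aligned}$$

In the last step, symmetry in $s,t$ removes the absolute value, and $-\varepsilon$ has the law of $\varepsilon$. ∎

### 3.2 Rademacher Average

We now apply the lemma once per layer.

**Theorem 1.** *Let $\phi$ be any $L_\phi$-Lipschitz function, let $p\ge2$ be an upper bound on all $p_l$, and put $q=pL_\phi A$. Then*

$$R_m(\mathcal F_A^L)\le\frac{2A}{\sqrt m}\Big(M\big(1+\sqrt{2\ln 2d}\,\big)q^{L-1}+2|\phi(0)|\sum_{j=0}^{L-2}q^j\Big).$$

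*In particular, if $\phi(0)=0$ and $d\ge2$, then*

$$R_m(\mathcal F_A^L)\le7AM\sqrt{\frac{\ln d}{m}}\,(pL_\phi A)^{L-1}. \tag{2}$$

*Proof.* Put

$$W_l=\frac1{\sqrt m}\,\mathbf E\sup_{h\in H_l}|\langle\sigma,h\rangle|,\qquad B_l=\sup_{h\in H_l}\|h\|.$$

The weight constraint gives

$$\mathbf E\sup_{g\in G_l}|\langle\sigma,g\rangle|\le A\sqrt m\,W_{l-1},\qquad B_l\le L_\phi AB_{l-1}+|\phi(0)|. \tag{3}$$

Apply Lemma 1 with $a=0$, indices $t=(\tau,g_1,\dots,g_{p_l})\in\{\pm1\}\times G_l^{p_l}$, and

$$u_i(t)=\tau\,\varphi\big(\phi(g_{1,i}),\dots,\phi(g_{p_l,i})\big),\qquad v_i(t)=\big(B_l\tau,\ L_\phi g_{1,i},\dots,L_\phi g_{p_l,i}\big).$$

If two indices have the same $\tau$, the hypothesis holds because $\varphi$ is 1-Lipschitz in the maximum norm. If their signs differ, the values of $u_i$ differ by at most $2B_l$, and the first coordinates of $v_i$ differ by exactly $2B_l$.

The left side of the lemma is $\sqrt m\,W_l$. On the right side, the supremum splits over $\tau,g_1,\dots,g_{p_l}$. The sign contributes $B_l\,\mathbf E|\sum_i\sigma_i|\le B_l\sqrt m$, and each $g_j$ contributes at most $L_\phi A\sqrt m\,W_{l-1}$. Thus $W_l\le qW_{l-1}+B_l$. Using (3) and $p\ge2$, we get

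$$W_l+B_l\le qW_{l-1}+2B_l\le q\,(W_{l-1}+B_{l-1})+2|\phi(0)|. \tag{4}$$

At the input, $B_0\le M$. The usual estimate for a finite maximum, by Jensen's inequality and $\cosh t\le e^{t^2/2}$, gives $e^{\theta W_0}\le2d\,e^{\theta^2M^2/2}$ for all $\theta>0$. Hence

$$W_0\le M\sqrt{2\ln2d}. \tag{5}$$

Iterate (4) up to $l=L-1$ and apply (3) to $G_L$. This proves the first bound. For $d\ge2$ we have $2(1+\sqrt{2\ln2d})\le7\sqrt{\ln d}$, which gives (2). ∎

### 3.3 Discussions

When $pL_\phi\ge1$, inequality (2) gives (1) with $c=7$. We have used neither monotonicity nor non-negativity of $\phi$. The three conditions $d\ge2$, $\phi(0)=0$ and $pL_\phi\ge1$ are absent from the original statement, but none can simply be dropped.

- If $d=1$, the right side of (1) is zero.
- If $\phi(0)>0$ and $L\ge2$, the class contains the constant $A\phi(0)$. Its RA stays bounded away from zero as $M\to0$, whereas the right side of (1) vanishes. Theorem 1 supplies the missing term, and so covers the sigmoid.
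- Take $\phi(t)=L_\phi t_+$ and the single sample $(M,\dots,M)$. The RA is at least $2AM(L_\phi A)^{L-1}$, which contradicts (1) as $L_\phi\to0$. The form (2) has the correct power of $L_\phi$ and needs no condition on it.

Theorem 1 also applies to networks without pooling, by taking $p=2$. It then gives the factor $A(2L_\phi A)^{L-1}$, exactly the one reached by Sun et al. So if $c$ may absorb $2^{L-1}$, as it does in their argument, the proof is now complete for all $p$. If $c$ must be absolute, only $p=1$ remains.

## 4 Fully Connected Networks

This section goes beyond the original argument and is not needed for Theorem 1. For $p=1$, depth-free constants are known for antisymmetric activations (Neyshabur et al. 2015) and for rectifier networks of one variable (Nakhleh and Nowak 2026). We are not aware of an earlier proof of either bound below.

**Theorem 2.** *Let $p=1$, and let $\phi$ be non-decreasing, non-negative and $L_\phi$-Lipschitz, with $\phi(0)=0$. Then*

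$$R_m(\mathcal F_A^L)\le\frac{2C}{\sqrt m}\,AM(L_\phi A)^{L-1},$$

*where one may take*

*(a) $C=2\sqrt{2\ln2d}+7$ for the rectifier $\phi(t)=t_+$, with $L_\phi=1$;*

*(b) $C=\sqrt{2\ln2d}+2\sqrt{2\ln L}+1$ in general.*

We use the bounded differences inequality (Boucheron et al. 2013, Theorem 6.2 and its proof). If flipping one sign changes $F(\sigma)$ by at most 2, then $\mathbf Ee^{\theta(F-\mathbf EF)}\le e^{\theta^2m/2}$ for all real $\theta$. In particular, $\operatorname{Var}F\le m$.

*Proof.* The case $L=1$ follows from (3) and (5), so let $L\ge2$. Divide $H_l$ by $M(L_\phi A)^l$. Each vector of $H_l$, $l\ge1$, then lies in $[0,1]^m$ and has the form

$$\phi_l(g),\qquad g=\sum_jw_jh_j,\quad h_j\in H_{l-1},\quad\sum_j|w_j|\le1.$$

The rescaled activation $\phi_l$ is 1-Lipschitz and satisfies $0\le\phi_l(t)\le t_+$. In case (a) it is still the rectifier. By (3), it suffices to show $\mathbf E\sup_{h\in H_{L-1}}|\langle\sigma,h\rangle|\le C\sqrt m$.

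We may take every $H_l$ finite. To do so, keep one arbitrarily near-optimal vector of $H_{L-1}$ for each $\sigma$, together with all units used to compute it. We also keep $0$ in each hidden layer. We assume that no layer equals $\{0\}$, since otherwise there is nothing to prove.

Lemma 1 with $k=1$, followed by (5), gives

$$\mathbf E\max_{h\in H_1}\langle\sigma,h\rangle\le\sqrt{2m\ln2d}. \tag{6}$$

Above the first layer the vectors $h_j$ are non-negative, so

$$\|\phi_l(g)\|\le\|g_+\|\le\sum_{w_j>0}w_j\|h_j\|. \tag{7}$$

Given $\lambda>0$ and a finite $H\subset[0,1]^m$ with a nonzero element, define the convex function

$$U(z)=\max_{h\in H\setminus\{0\}}\frac{\langle z,h\rangle-r}{\|h\|},$$

where $r>0$ is chosen so that $\mathbf EU(\sigma)=-\lambda$. Such an $r$ exists because this mean is continuous in $r$, non-negative at $r=0$, and tends to $-\infty$. Flipping one sign changes $U(\sigma)$ by at most 2, and

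$$\langle z,h\rangle\le r+U(z)_+\qquad(h\in H). \tag{8}$$

**(a)** Take $H=H_1\cup\dots\cup H_{L-1}$ and $\lambda=2\sqrt m$. List the nonzero vectors in order of the first layer in which they occur. Let $h^*$ be the first maximizer in $U(\sigma)$, and put $\mu=\mathbf E[\sigma\mid h^*]$. We claim that

$$U(\mu)\le0\ \text{ and }\ U(-\mu)\le0\quad\Longrightarrow\quad h^*\in H_1. \tag{9}$$

Suppose that both inequalities hold on a nonempty event $\{h^*=h\}$ with $h\notin H_1$. Write $h=g_+$ and $g=\sum_jw_jh_j$, where all $h_j$ precede $h$ in the list. Some $w_j$ is positive, since $h\ne0$.

If $h_i=0$, changing $\sigma_i$ from $+1$ to $-1$ preserves the ratio for $h$ and raises no other ratio. So $h$ remains the first maximizer, and therefore $\mu_i\le0$. The vector $h-g$ is non-negative and supported on such coordinates. Hence $\langle\mu,h\rangle\le\langle\mu,g\rangle$.

The event $\{h^*=h\}$ is defined by affine inequalities in $\sigma$, which are strict for vectors preceding $h$. Averaging them over the event gives

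$$\langle\mu,h\rangle=r+U(\mu)\|h\|,\qquad\langle\mu,h_j\rangle<r+U(\mu)\|h_j\|.$$

Also $-\langle\mu,h_j\rangle\le r$ by (8). Using (7) and $U(\mu)\le0$, we obtain

$$\langle\mu,g\rangle<r+U(\mu)\sum_{w_j>0}w_j\|h_j\|\le r+U(\mu)\|h\|=\langle\mu,h\rangle.$$

This contradiction proves (9).

By convexity, $U(\pm\mu)\le\mathbf E[U(\pm\sigma)\mid h^*]$. Each right side has mean $-2\sqrt m$ and variance at most $m$. By Chebyshev's inequality, each is positive with probability at most $1/4$. Thus $h^*\in H_1$ with probability at least $1/2$, and on that event

$$r=\langle\sigma,h^*\rangle-U(\sigma)\|h^*\|\le\max_{h\in H_1}\langle\sigma,h\rangle+|U(\sigma)|.$$

The right side is non-negative everywhere, so (6) gives $r/2\le\sqrt{2m\ln2d}+3\sqrt m$. Finally, by (8),

$$\mathbf E\max_{h\in H}|\langle\sigma,h\rangle|\le r+2\,\mathbf EU(\sigma)_+\le r+\mathbf E|U(\sigma)+\lambda|\le r+\sqrt m\le C\sqrt m.$$

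**(b)** Take $\lambda=\sqrt{2m\ln L}\ge\sqrt m$, and define the non-negative variables

$$Z_l=\max_{h\in H_l}\big(\langle\sigma,h\rangle+2\lambda\|h\|\big),\qquad Y_l=\max_{h\in H_l}\langle-\sigma,h\rangle.$$

Let $g$ range over the absolutely convex hull of $H_l$. By (7) and Lemma 1 with $k=1$ and $a(g)=2\lambda\|g_+\|$,

$$\mathbf EZ_{l+1}\le\mathbf E\sup_g\big(\langle\sigma,g\rangle+2\lambda\|g_+\|\big)\le\mathbf E\max(Z_l,Y_l)=\mathbf EZ_l+\mathbf E(Y_l-Z_l)_+.$$

Form $U$ and $r$ from $H=H_l$. Then $Y_l\le r+U(-\sigma)_+$ by (8). Testing $Z_l$ at a maximizer in $U(\sigma)$ gives $Z_l\ge r-(-U(\sigma)-2\lambda)_+$.

Put $D=U(\sigma)+\lambda$ and $\theta=\lambda/m$. From $t_+\le e^{\theta t}/(e\theta)$ and bounded differences,

$$\mathbf E(Y_l-Z_l)_+\le\mathbf E(D-\lambda)_++\mathbf E(-D-\lambda)_+\le\frac{2m}{e\lambda}\,e^{-\lambda^2/(2m)}\le\frac{\sqrt m}{L}.$$

Summing over the layers and using (6), we conclude that

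$$\mathbf E\max_{h\in H_{L-1}}|\langle\sigma,h\rangle|\le\mathbf E\max(Z_{L-1},Y_{L-1})\le\sqrt{2m\ln2d}+2\lambda+\sqrt m=C\sqrt m.\qquad∎$$

For $d\ge2$, part (a) gives (1) with $c=25$ at every depth. If also $L_\phi\ge1$, part (b) gives (1) with $c=7+6\sqrt{\ln L/\ln d}$.

## 5 Conclusion and Future Work

Treating the absolute value as an extra pooling input reduces the capacity bound of Sun et al. to one comparison and a linear recursion. This recovers the conclusion of their argument in every case where it is valid, with fewer assumptions on the activation.

Under the normalizations of Section 3.3, we have also proved (1) with an absolute constant in three regimes: whenever $p\ge2$, for the rectifier when $p=1$, and for every admissible activation when $L$ is at most a fixed power of $d$. We have not obtained an absolute constant for $p=1$ with a general activation and unrestricted depth. There our bound has $\sqrt{\ln d}+\sqrt{\ln L}$ in place of $\sqrt{\ln d}$, and we do not know whether the second term is necessary.
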